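\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\PD}{\mathrm{PD}}
\DeclareMathOperator{\ran}{ran}

\begin{document}
\title{Consistency of Interaction Decompositions\\ under the Grouping of Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An interaction decomposition (ID), in the sense of Iwasawa and Matsumori, splits a prediction function into main and interaction terms subject to six requirements. The effect of a group of features is a sum of such terms. We call a decomposition consistent if the grouped terms do not depend on the coordinates used inside the group, and we study this property without any continuity assumption on the decomposition. For bounded prediction functions of three or more independent features, an ID that is consistent under linear recodings exists if and only if every marginal distribution has a convolution inverse. A single atomless feature thus rules out every ID. For compactly supported features it does so even when only orthogonal recodings are allowed. For polynomial prediction functions of three or more features and linear recodings, we classify all consistent decompositions that meet the first five requirements. In this polynomial setting, exactly one consistent ID method ignores unused features: the expansion in Appell polynomials. For four or more categorical features, consistency and the first five requirements leave only the unweighted ANOVA and the decomposition anchored at one point. Giving up idempotence and operational orthogonality instead singles out partial dependence among the categorical methods that ignore unused features.
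\end{abstract}

\section{Introduction}\label{sec_intro}
This paper asks whether a decomposition of a prediction function into main and interaction terms can give a well-defined effect to a group of features. Iwasawa and Matsumori \cite{IM} formulated six requirements for such decompositions and called a method that meets them an interaction decomposition (ID). They showed that accumulated local effects \cite{AZ} (ALE) is an ID, that the natural decomposition based on partial dependence \cite{Fr} (PD) is not, and that many other IDs can be built. They left open whether their sixth requirement, agreement with PD under independence, is too strong.

All six requirements refer to one fixed list of features. In practice this list is partly a convention. A location can be given in one pair of map coordinates or in a rotated pair. A driver can be described by age and years of experience, or by age and age at licensing. Individual terms must change with the convention. The total effect of the location, and its total interaction with any other feature, should not. We call this property grouping consistency.

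We show that no ID method has this property on the bounded functions of three or more numerical features. The failure already occurs for independent uniform features and orthogonal recodings of pairs. For linear recodings we find exactly which independent distributions escape it. We then determine what can be kept. On polynomials, with linear recodings, there is exactly one consistent ID method that ignores unused features. For categorical features, the two ways of weakening the requirements that we consider lead to the classical unweighted ANOVA and to two decompositions that \cite{IM} does not accept as IDs, the PD-based naive one and the RP-based one.

Earlier theory of functional decompositions, for product domains \cite{KSWW} and for dependent features \cite{Ho,Il,Fe}, keeps the coordinates fixed. Explanations for groups are proposed in \cite{Au,Ju}, and the dependence of summed Shapley values on the encoding is discussed in \cite{Am}. These papers concern particular methods, whereas our results concern all linear decompositions that meet the requirements. The impossibility theorems of \cite{Bi,Ca} address different questions, namely inference from attributions and the ranking of collinear features. The form of our argument, a contradiction between overlapping coordinate systems, is in the spirit of the Kochen--Specker theorem \cite{KS}. Other borrowed ideas are credited where they are used.

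Section \ref{sec_form} formulates the requirements. Section \ref{sec_thm} states three theorems and the proposition from which they follow. Section \ref{sec_ex} examines concrete methods. Section \ref{sec_proof} proves the proposition, and Section \ref{sec_concl} concludes.

\section{Formulation}\label{sec_form}
\subsection{Notations and assumptions}
\subsubsection{Basic Notations}
\begin{itemize}
\item $D:=\{1,\dots,d\}$, $\setminus J:=D\setminus J$ and $\setminus j:=D\setminus\{j\}$. Braces are omitted in subscripts.
\item $X$ is a random point of an input space $\Omega$, with distribution $P$.
\item $\cF$ is a linear space of real prediction functions on $\Omega$. The identity operator is $I$, and $\E(f):=\E[f(X)]$.
\item Equality of functions means equality on all of $\Omega$. We write $f\equiv g$ if $f-g$ is constant.
\item A distribution $Q$ on $\R$ is \emph{invertible} if $Q*\nu=\delta_0$ for some finite signed measure $\nu$.
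\end{itemize}

\subsubsection{Encodings}
An \emph{encoding} is a list of features $y=(y_1,\dots,y_d)$ that identifies $\Omega$ with a product set. The original encoding is $x=(x_1,\dots,x_d)$. An encoding $z$ is a \emph{recoding of $y$ within} $G\subseteq D$ if $z_j=y_j$ for $j\notin G$ and $z_G=\sigma(y_G)$ for a bijection $\sigma$. We consider three settings.
\begin{itemize}
\item[(L)] Linear: $\Omega=\R^d$, and the encodings are the ordered bases of the space $U$ of linear forms.
\item[(O)] Orthogonal: as in (L), but only orthonormal bases are encodings. The basis $x$ is orthonormal.
\item[(C)] Categorical: $\Omega=\prod_j\Omega_j$ with $2\le|\Omega_j|<\infty$. The encodings are the bijections $\Omega\to\prod_j\Omega_j$ obtained from $x$ by successive recodings within proper subsets of $D$. We put $\Omega_J:=\prod_{j\in J}\Omega_j$.
\end{itemize}

\subsubsection{Notation of Functional Decomposition}
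\begin{itemize}
\item $V_J^y$ is the space of functions in $\cF$ that depend only on $y_J$, and $V_\emptyset^y:=\R$.
\item A \emph{scheme} is a family of linear operators $\cH_J^y:\cF\to V_J^y$, one for each encoding $y$ and each $J\subseteq D$. The function $\cH_J^y(f)$ is the term of $f$ belonging to $y_J$.
\item The \emph{joint effect} operator is $\cS_J^y:=\sum_{J'\subseteq J}\cH_{J'}^y$. These operators determine the scheme by M\"obius inversion.
\item For a distribution $Q$ on $\Omega$, the operator $\PD_J^{y,Q}$ holds $y_J$ fixed and integrates $y_{\setminus J}$ against its marginal distribution under $Q$. We put $\PD_J^y:=\PD_J^{y,P}$.
\item A \emph{method} assigns operators $\{\cH_J\}$ to every number of features and every distribution allowed in the setting. In (C), it does so for every choice of the sets $\Omega_j$. Applying a method to $f\circ y^{-1}$ and the distribution of $y(X)$, for each $y$, produces a scheme.
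\end{itemize}
The superscript $y$ is dropped when the encoding is fixed.

\subsubsection{Assumptions}
\begin{itemize}
\item In (L) and (O), $\cF$ is either a \emph{bounded class} or the space of polynomials. A bounded class is the space of all bounded Borel functions on $\R^d$, or the space of all bounded continuous ones. For polynomials, all moments of $X$ are assumed finite.
\item In (C), $\cF$ is the space of all functions on $\Omega$.
\end{itemize}
The operators need not be bounded or positive, and they need not depend continuously or measurably on $y$ or $P$.

\subsection{Description and Requirements of Consistent Decomposition}
The following are the requirements of \cite{IM}. A scheme meets one of them if it does so in every encoding, and it is an \emph{ID} if it meets all six.
\begin{itemize}
\setlength{\leftskip}{15pt}
\item[(P1)] Unbiasedness: $\cH_\emptyset=\E$, and $\E\circ\cH_J=0$ for $J\ne\emptyset$.
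\item[(P2)] Relevance: $\cH_J(g)=0$ if $g\in V_K$ and $J\not\subseteq K$.
\item[(P3)] Lean Decomposability: $\cS_J(g)=g$ if $g\in V_J$.
\item[(P4)] Idempotence: $\cH_J\circ\cH_J=\cH_J$.
\item[(P5)] Operational Orthogonality: $\cH_K\circ\cH_J=0$ if $K\ne J$.
\item[(P6)] Consistency with PD: $\cS_J^y=\PD_J^y$ if $y_1(X),\dots,y_d(X)$ are independent.
\end{itemize}
In \cite{IM}, (P2) is phrased through vanishing mixed differences. The two forms are equivalent by linearity and Remark 1 of that paper. We add the following requirement and call a scheme that meets it \emph{consistent}.
\begin{itemize}
\setlength{\leftskip}{15pt}
\item[(P7)] Grouping Consistency: If $z$ is a recoding of $y$ within $G$ and $J\cap G=\emptyset$, then
\[\cH_J^z=\cH_J^y\quad\text{and}\quad\sum_{\emptyset\ne G'\subseteq G}\cH_{J\cup G'}^z=\sum_{\emptyset\ne G'\subseteq G}\cH_{J\cup G'}^y.\]
\end{itemize}
The operators in (P7) are precisely the terms that remain when $G$ is reported as a single feature. Suppose that a method can treat a merged feature without preferring any coordinates on it, and that merging before decomposing gives the same result as adding the terms afterwards. Then (P7) holds.

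A method meets one of (P1)--(P7) if all the schemes it produces do. Our two characterizations of methods also use the following requirement, which ALE and the PD-based methods meet.
\begin{itemize}
\setlength{\leftskip}{15pt}
\item[(P8)] Ignoring Unused Features: If $f\in V_K$ with $K\ne\emptyset$, its terms $\cH_J(f)$, $J\subseteq K$, are those that the method gives when only the features in $K$ are present.
\end{itemize}

\begin{rem}
In (L) and (O) it is enough to require (P7) for $|G|\le2$. Every invertible (orthogonal) linear map is a product of invertible (orthogonal) maps that each act on at most two coordinates.
\end{rem}

\subsection{Equivalent Forms of the Requirements}
\begin{prop}\label{prop_basic}
For any scheme:
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item (P1) holds if and only if $\cS_\emptyset=\E$ and $\E\circ\cS_J=\E$ for all $J$.
\item (P2) holds if and only if $\cS_J(g)=\cS_{J\cap K}(g)$ for all $J,K$ and $g\in V_K$.
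\item (P4) and (P5) hold if and only if $\cS_J\circ\cS_K=\cS_{J\cap K}$ for all $J,K$.
\item (P7) holds if and only if a recoding within $G$ leaves $\cS_J$ unchanged whenever $J\supseteq G$ or $J\cap G=\emptyset$.
\end{enumerate}
\end{prop}
Each ``only if'' follows by adding terms, and each ``if'' by M\"obius inversion.

\begin{rem}\label{rem_span}
We will use two spanning facts. For polynomials, $V_J^y$ is spanned by the powers of the linear forms in the span of $y_J$. In (C), let $i\in B\subsetneq D$. Then $V_B^y$ is spanned by the spaces $V_i^z$, where $z$ runs over the recodings of $y$ within $B$. Indeed, these spaces contain the indicators of all subsets of $\Omega_B$ of size $|\Omega_B|/|\Omega_i|$, and this size lies between $1$ and $|\Omega_B|-1$.
\end{rem}

\section{Theorems}\label{sec_thm}
This section states the theorems and derives them from Proposition \ref{prop_main}, which is proved in Section \ref{sec_proof}.

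One construction appears throughout. In (L), let $R_J^y$ be the operator that substitutes $0$ for $y_{\setminus J}$. Call a linear bijection $T$ of $\cF$ \emph{admissible} if $T(1)=1$, $T(f)(0)=\E(f)$ for all $f$, and $T(V_J^y)=V_J^y$ for all $y$ and $J$. Such a $T$ defines a scheme by
\begin{equation}\tag{D}
\cS_J^y:=T^{-1}\circ R_J^y\circ T.
\end{equation}
The operator $T_P(f)(x):=\E[f(x+X)]$ will be of particular interest.

\begin{thm}[Bounded functions]\label{thm_bounded}
Let $d\ge3$, let $X_1,\dots,X_d$ be independent, and let $\cF$ be a bounded class.
\begin{itemize}
\item[(a)] In (L), a consistent ID exists if and only if the distribution of every $X_j$ is invertible.
\item[(b)] In (O), if $P$ has compact support and a consistent ID exists, then the characteristic function of every $X_j$ is bounded away from zero.
\end{itemize}
In particular, if some $X_j$ has no atom, there is no consistent ID in (L), nor in (O) when $P$ has compact support.
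\end{thm}

\begin{proof}
Necessity in (a) is (2) of Proposition \ref{prop_main}, and (b) is (3). Conversely, suppose that the marginals have inverses $\nu_j$, and put $\nu:=\bigotimes_j\nu_j$. Then $f\mapsto\int f(\cdot+u)\,\nu(du)$ is the inverse of $T_P$, and both operators preserve every $V_J^y$. Thus $T_P$ is admissible, and (1) applies.

For the last assertion, a convolution with an atomless distribution has no atom, so it is not $\delta_0$. Moreover, by Wiener's lemma \cite{Ka}, the average of $|\varphi|^2$ over $[-L,L]$ tends to $0$ as $L\to\infty$ when $\varphi$ is the characteristic function of an atomless distribution.
\end{proof}

\begin{rem}
A method must work for independent features, so Theorem \ref{thm_bounded} excludes every ID method on a bounded class. In (a), a fair binary feature is also an obstruction, since its characteristic function has a zero. On the other hand, a distribution with an atom of mass greater than $1/2$ is invertible by a Neumann series. Compact support cannot simply be dropped from (b): for the standard normal distribution, $\cS_J^y=\PD_J^y$ is a consistent ID in (O).
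\end{rem}

We turn to polynomials. A \emph{reference sequence} is a sequence $\mu=(\mu_0,\mu_1,\dots)$ of linear functionals on the polynomials with $\mu_0=\E$ and $\mu_n(1)=1$ for all $n$. Define
\[T_\mu(f)(x):=\sum_\alpha\mu_{|\alpha|}(\partial^\alpha f)\frac{x^\alpha}{\alpha!},\]
where $\alpha$ runs over multi-indices. Equivalently,
\begin{equation}\label{eq_T}
T_\mu(p^N)=\sum_{n=0}^N\binom Nn\mu_n(p^{N-n})\,p^n\qquad(p\in U,\ N\ge0).
\end{equation}
The operator $T_\mu$ preserves every $V_J^y$ by Remark \ref{rem_span}, and $T_\mu-I$ lowers degrees. Hence $T_\mu$ is admissible. If $\mu_n=\E$ for all $n$, Taylor's formula gives $T_\mu=T_P$. We call the scheme (D) for this choice the \emph{Appell decomposition}.

\begin{thm}[Polynomials]\label{thm_poly}
Consider (L), with $\cF$ the space of polynomials.
\begin{itemize}
\item[(a)] For $d\ge3$ and any $P$ with finite moments, the schemes satisfying (P1)--(P5) and (P7) are exactly those given by (D) with $T=T_\mu$. Different reference sequences give different schemes.
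\item[(b)] The Appell decomposition is a consistent ID. It is the only one if $d\ge3$ and $X_1,\dots,X_d$ are independent.
\item[(c)] The Appell decomposition is the only method satisfying (P1)--(P8).
\end{itemize}
\end{thm}

\begin{proof}
Parts (a) and (b) follow from (1), (4) and (5) of Proposition \ref{prop_main}, with $K=D$ in (5). The Appell decomposition meets (P8) because the restriction of $T_P$ to $V_K$ involves only $X_K$.

Now take any method satisfying (P1)--(P8) and any $X$. Append two features that are independent of $X$. By (a), the scheme of the enlarged problem has a reference sequence $\mu$. Let $p$ be a nonzero linear form in the original features, and choose an encoding in which $y_1=p$ and $y_2$ is an appended feature. These two features are independent. By (P8) and (P6), $\cS_1^y$ and $\cS_2^y$ agree on $V_{12}^y$ with the PD operators, and hence with those of the Appell decomposition. By (5), $\mu_n(p^k)=\E(p^k)$ for all $n$ and $k$. Therefore $T_\mu=T_P$ on the polynomials in the original features, and (P8) completes the proof.
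\end{proof}

\begin{rem}
Part (a) says that consistency forces a decomposition to match average derivatives. The term $\cH_J(f)$ is the unique polynomial $g$ for which $\mu_{|\alpha|}(\partial^\alpha g)$ equals $\mu_{|\alpha|}(\partial^\alpha f)$ when $\alpha$ has support $J$, and equals $0$ otherwise. Expansions of this Abel--Gontcharoff type, and their lifting from one variable to several, are known in interpolation theory \cite{CMS}. The content of (a) is that there is nothing else.
\end{rem}

For categorical features and a distribution $Q$ on $\Omega$, consider the scheme
\begin{equation}\label{eq_Q}
\cS_J^y:=\E+(I-\E)\circ\PD_J^{y,Q}.
\end{equation}

\begin{thm}[Categorical features]\label{thm_cat}
Consider (C).
\begin{itemize}
\item[(a)] Let $d\ge4$, or let $d=3$ with at most one binary feature. The schemes satisfying (P1)--(P5) and (P7) are exactly those of the form \eqref{eq_Q} with $Q$ uniform or a point mass. In particular, for independent features a consistent ID exists if and only if $P$ is uniform or a point mass.
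\item[(b)] The only method satisfying (P1)--(P3) and (P6)--(P8) is \eqref{eq_Q} with $Q=P$.
\end{itemize}
\end{thm}

\begin{proof}
By Proposition \ref{prop_basic}, \eqref{eq_Q} always satisfies (P1)--(P3) and (P7). It satisfies (P6) and (P8) when $Q=P$. If $Q$ is uniform or a point mass, it is a product in every encoding. Then $\cS_J\circ\cS_K=\cS_{J\cap K}$, which gives (P4) and (P5).

The converse in (a) is (7) of Proposition \ref{prop_main}. For independent features, (P6) then forces $Q$ and $P$ to have the same marginals, so $Q=P$.

For uniqueness in (b), append three fair coins independent of $X$, and let $D^+$ be the enlarged index set. Item (6) now applies. Let $\emptyset\ne B\subsetneq D$, let $z$ be a recoding of $x$ within $B$, and let $v\in V_i^z$ with $i\in B$. Let $u$ be a nonconstant function of an appended coin, whose index we call $o$. By Proposition \ref{prop_basic}, (P8) and (P6),
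\[\cS^x_{D^+\setminus B}(uv)=\cS^z_{D^+\setminus B}(uv)=\cS_o^z(uv)=\E(v)\,u.\]
Hence $\omega_B^x=\E$ on $V_B^x$, by Remark \ref{rem_span}. For all $u\in V^x_{D\setminus B}$ and $v\in V^x_B$ we obtain
\[\cS^x_{D\setminus B}(uv)=\cS^x_{D^+\setminus B}(uv)\equiv\E(v)\,u.\]
Such products span the functions of the original features. Finally, (P1) fixes the additive constant and (P8) removes the coins.
\end{proof}

\begin{prop}\label{prop_main}
Item (1) below holds for every $d$. In the other items, let $d\ge3$ and let a scheme satisfy (P1)--(P3) and (P7).
\begin{enumerate}
\renewcommand{\labelenumi}{(\arabic{enumi})}
\item In (L), if $T$ is admissible, then (D) satisfies (P1)--(P5) and (P7). If moreover $T=T_P$, it satisfies (P6).
\item In (L), with a bounded class and independent $X_j$, (P4)--(P6) imply that every marginal distribution is invertible.
\item In (O), with a bounded class and independent, compactly supported $X_j$, (P4)--(P6) imply that every marginal characteristic function is bounded away from zero.
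\item In (L), for polynomials, (P4) and (P5) imply (D) with $T=T_\mu$ for some reference sequence $\mu$.
\item Let $\{1,2\}\subseteq K$. If the schemes of two reference sequences $\mu,\mu'$ have the same $\cS_1^y$ and $\cS_2^y$ on $V_K^y$, then $\mu_n=\mu_n'$ on $V_K^y$ for all $n$.
\item In (C), suppose $|\Omega_{\setminus i}|\ge5$ for all $i$. For each $y$ and $\emptyset\ne B\subsetneq D$ there is a unique linear functional $\omega_B^y$ on $V_B^y$ such that
\[\cS^y_{\setminus B}(uv)\equiv\omega_B^y(v)\,u\qquad(u\in V^y_{\setminus B},\ v\in V_B^y).\]
\item Under the assumption of (6), (P4) and (P5) imply \eqref{eq_Q} with $Q$ uniform or a point mass.
\end{enumerate}
\end{prop}

\section{Examples}\label{sec_ex}
\subsection{A Cycle of Five Encodings}
A special case of Theorem \ref{thm_bounded} can be checked by hand. Let $X_1,X_2,X_3$ be independent, with $X_1$ uniform on $[-\pi,\pi]$ and $X_2$ uniform on $[-1,1]$. Let $f=\cos(x_1+x_2)$. By (P6),
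\[\cS_{23}^x(f)=0,\qquad \cS_{13}^x(f)=\sin(1)\cos x_1.\]
In the table, each row arises from the previous one by adding one feature to another or subtracting it. A consistent ID must make every listed effect of $f$ vanish.
\[
\begin{array}{lll}
\text{encoding}&\text{recoded pair}&\text{vanishing effects}\\\hline
(x_1,\ x_2,\ x_3)&&\cS_{23}\\
(x_1,\ x_2-x_3,\ x_3)&\{2,3\}&\cS_{23},\text{ hence }\cS_3\\
(x_1,\ x_1+x_2-x_3,\ x_3)&\{1,2\}&\cS_3,\text{ hence }\cS_{13}\\
(x_1,\ x_1+x_2-x_3,\ x_3-x_1)&\{1,3\}&\cS_{13},\text{ hence }\cS_1\\
(x_1,\ x_2,\ x_3-x_1)&\{2,3\}&\cS_1,\text{ hence }\cS_{13}\\
(x_1,\ x_2,\ x_3)&\{1,3\}&\cS_{13}
\end{array}
\]
The passage between rows uses (P7). The deductions in the second and fourth rows use Proposition \ref{prop_basic}(iii). Those in the third and fifth rows use Proposition \ref{prop_basic}(ii), because $f$ does not involve the first and the third feature, respectively. The last row is a contradiction.

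The argument is quantitative. For an arbitrary ID, let $M$ bound the supremum-norm operator norms of $\cS_3$ in the second row and $\cS_1$ in the fourth. Let $\delta$ be the largest of the five discrepancies for $f$ between consecutive rows, in supremum norm. Following the errors down the table gives
\[\delta\ge\frac{\sin(1)}{(M+1)^2+1}.\]

\subsection{ALE}\label{sub_ALE}
Let $X$ be centered normal with unit variances. Let $X_1$ and $X_3$ have correlation $\rho$, and let $X_2$ be independent of them. Take
\[f=x_1^2x_3,\qquad y=\Bigl(\frac{x_1+x_2}2,\ \frac{x_1-x_2}2,\ x_3\Bigr).\]
We use the recursive definition of ALE in \cite{IM}, for which the base points of the integrals are immaterial. In the original encoding, $\cS_{12}^x(f)=\frac23\rho x_1^3$. In the encoding $y$, the main effects are $\frac23\rho y_j^3+\rho y_j$ for $j=1,2$, and their interaction is $\rho\{(y_1^2-\frac12)y_2+y_1(y_2^2-\frac12)\}$. Hence
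\[\cS_{12}^y(f)=\tfrac5{12}\rho x_1^3+\tfrac14\rho x_1x_2^2+\tfrac12\rho x_1.\]
For $\rho\ne0$, the effect of the group now depends on $x_2$, which the model does not use and which is independent of the other features.

The purpose of ALE is to avoid evaluating $f$ away from the data. The next proposition shows that, in a quantitative form, this purpose conflicts with consistency even if (P4)--(P6) are abandoned.

\begin{prop}
In (L) with $d\ge3$, let a scheme on the polynomials satisfy (P1)--(P3) and (P7). Let $\Gamma\subset\R^d$ be compact and connected. Suppose that for some $p=x_1+\sum_{j\ge2}a_jx_j$ the interval $p(\Gamma)$ is shorter than $x_1(\Gamma)$. Then there are no constants $M,m$ such that
\[\sup_\Gamma|\cH_1^x(f)|\le M\max_{|\alpha|\le m}\sup_\Gamma|\partial^\alpha f|\quad\text{for all polynomials }f.\]
\end{prop}

\begin{proof}
Let $L$ be the length of $x_1(\Gamma)$, and enclose $p(\Gamma)$ in an interval of length $L'\in(0,L)$. Let $g_n$ be the Chebyshev polynomial of degree $n\ge1$ for this interval. Its leading coefficient is $2^{n-1}(2/L')^n$. For $f=g_n(p)$, the right-hand side is $O(n^{2m})$ by Markov's inequality. By Lemmas \ref{lem_W} and \ref{lem_monic} below, $\cH_1^x(f)$ is a polynomial in $x_1$ with the same degree and leading coefficient as $g_n$. The extremal property of Chebyshev polynomials makes the left-hand side at least $(L/L')^n$.
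\end{proof}

\subsection{PD-based Decompositions}
The PD-based proper decomposition of \cite{IM} is an ID. In the example of Section \ref{sub_ALE} we have $\PD_{12}(f)=0$, so its interaction term for $\{1,2\}$ vanishes in both encodings. Its first two main effects vanish in the encoding $x$ and are $\rho y_1$ and $\rho y_2$ in the encoding $y$. Thus
\[\cS_{12}^x(f)=0,\qquad\cS_{12}^y(f)=\rho x_1.\]

The PD-based naive decomposition of \cite{IM} is \eqref{eq_Q} with $Q=P$. It is consistent, but it violates (P4) and (P5). By Theorem \ref{thm_cat}(b), for categorical features any repair of this violation must sacrifice another of the requirements.

\subsection{Appell Decomposition}
The polynomials $A_\alpha:=T_P^{-1}(x^\alpha)$ are the multivariate Appell polynomials, or Wick products, of $P$ \cite{AT}. In terms of them,
\[\cH_J^x(f)=\sum_{\alpha:\ \mathrm{supp}\,\alpha=J}\frac{\E(\partial^\alpha f)}{\alpha!}A_\alpha.\]
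For a model of degree $N$, only moments of order at most $N$ are needed. The two polynomial-based decompositions in \cite{IM} need not satisfy (P6), whereas this one does. In the example of Section \ref{sub_ALE}, $T_P(f)=x_1^2x_3+x_3+2\rho x_1$. The joint effect of the first two features is therefore $2\rho x_1$ in every encoding of that pair.

\subsection{RP-based Decomposition and Unweighted ANOVA}
When $Q$ is a point mass, \eqref{eq_Q} is the RP-based decomposition of \cite{IM}, that is, the anchored decomposition \cite{KSWW} with centered terms. When $Q$ is uniform, it is the classical unweighted ANOVA, again centered under $P$. Theorem \ref{thm_cat}(a) thus resembles Arrow's theorem \cite{Ar}. Apart from centering, either the distribution of the data is ignored, or one reference point dictates every term. Requirement (P6) was introduced in \cite{IM} to exclude decompositions of the anchored kind. In the setting of Theorem \ref{thm_cat}(a), they and the unweighted ANOVA are the only consistent ways to meet (P1)--(P5).

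\section{Proof}\label{sec_proof}
This section proves Proposition \ref{prop_main}. We begin with two lemmas on functions of a single linear form. In both, $d\ge3$ and the scheme satisfies (P1)--(P3) and (P7). Let $\cF_1$ be the class of functions of one variable that corresponds to $\cF$.

Call a list of linear forms \emph{compatible} if they are nonzero multiples of distinct features of one encoding. This means that they are linearly independent in (L), and nonzero and mutually orthogonal in (O).

\begin{lem}\label{lem_W}
In (L) or (O), let $q,\ p-q$ be compatible. There is a linear operator $W(p,q)$ on $\cF_1$, fixing the constants, such that
\[\cS_J^y(g(p))=(W(p,q)g)(q)\qquad(g\in\cF_1)\]
whenever $q$ is in the span of $y_J$ and $p-q$ is in the span of $y_{\setminus J}$. If (P4) and (P5) hold and $s,\ q-s,\ p-q$ are compatible, then
\begin{equation}\label{eq_comp}
W(q,s)\,W(p,q)=W(p,s).
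\end{equation}
\end{lem}

\begin{proof}
Put $r:=p-q$. After recoding within $J$ and within $\setminus J$, we may assume that $q$ and $r$ are multiples of features $y_i$ and $y_j$. Proposition \ref{prop_basic}(ii) gives
\[\cS_J^y(g(p))=\cS_i^y(g(p))=\cS_{\setminus j}^y(g(p)).\]
This is a function of $q$. We must show that it is the same for all encodings containing multiples of $q$ and $r$. By the second and third expressions, it is unchanged if we pass from one such encoding to another by recoding within $\setminus i$ or within $\setminus j$.

Since $d\ge3$, these moves can bring the two distinguished features to positions $1$ and $2$ and rescale them. It remains to compare $y$ and $z$ with $y_1=z_1$ and $y_2=z_2$. For $k\ge3$, let $a_k$ be the coefficient of $y_1$ in the expansion of $z_k$ in the basis $y$. A recoding within $\setminus1$ replaces each $y_k$ by $z_k-a_ky_1$. A recoding within $\setminus2$ then adds $a_ky_1$. In (O), all $a_k$ are zero and the first move suffices.

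For \eqref{eq_comp}, take an encoding whose first three features are multiples of $s,\ q-s,\ p-q$, and apply $\cS_1\circ\cS_{12}=\cS_1$ to $g(p)$.
\end{proof}

\begin{lem}\label{lem_monic}
In (L), for polynomials, $W(p,q)t^N$ is monic of degree $N$.
\end{lem}

\begin{proof}
Take an encoding that begins with $q,\ s,\ p-q$ for some form $s$. For real $\tau$, write
\[\cS_{12}\bigl((p+\tau s)^N\bigr)=\sum_{k=0}^N\tau^ku_k(q,s).\]
Here $u_0=(W(p,q)t^N)(q)$ and $u_N=s^N$. By Lemma \ref{lem_W} the sum is a function of $q+\tau s$, so $\partial_s-\tau\partial_q$ annihilates it. Hence $\partial_su_k=\partial_qu_{k-1}$ for $1\le k\le N$, and so $\partial_q^Nu_0=\partial_s^Nu_N=N!$.
\end{proof}

\begin{enumerate}
\renewcommand{\labelenumi}{(\arabic{enumi})}

\item We have $R_\emptyset\circ T=\E$ and $R_J\circ R_K=R_{J\cap K}$. Also, $R_K$ is a projection onto $V_K$, and $R_J^y$ depends only on the spans of $y_J$ and $y_{\setminus J}$. Admissibility and Proposition \ref{prop_basic} now give (P1)--(P5) and (P7). If the coordinates of $Y:=y(X)$ are independent, then, writing functions in the coordinates $y$,
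\[T_P(\PD_Jf)(y)=\E[f(y_J+Y_J,\,Y_{\setminus J})]=R_J(T_Pf)(y).\]
This is (P6).

\item Let $Z:=\cF_1/\R$, a Banach space with the norm $\|g\|:=\sup g-\inf g$. We regard the operators $W(p,q)$ as acting on $Z$. For linearly independent $p,q,s$, \eqref{eq_comp} gives
\[\ker W(p,q)\subseteq\ker W(p,s),\qquad\ran W(p,s)\subseteq\ran W(q,s).\]
Given $q$ and $q'$, each linearly independent of $p$, choose $s$ outside the two planes that they span with $p$. Then
\[\ker W(p,q)\subseteq\ker W(p,s)\subseteq\ker W(p,q').\]
So the kernel of $W$ depends only on its first argument. In the same way, the range depends only on the second.

Put $(C_jg)(t):=\E[g(t+X_j)]$, a contraction of $Z$. By (P6),
\begin{gather*}
W(x_1+x_2,\,x_2)=W(x_1+x_2+x_3,\,x_2+x_3)=C_1,\\
W(x_1+x_2,\,x_1)=W(x_2+x_3,\,x_3)=C_2,\\
W(x_1+x_2+x_3,\,x_3)=C_2C_1.
\end{gather*}
Consequently,
\[\mathcal N:=\ker C_1=\ker C_2=\ker C_2C_1,\qquad\ran C_2C_1=\ran C_2.\]
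The kernel identities show that $C_1g\in\mathcal N$ implies $g\in\mathcal N$. The range identity shows that for every $g$ there is $g'$ with $g-C_1g'\in\mathcal N$. Thus $C_1$ induces a bounded bijection of the Banach space $Z/\mathcal N$. By the open mapping theorem, there is $M\ge1$ with
\begin{equation}\label{eq_below}
\|C_1g\|\le\|g\|_{Z/\mathcal N}\le M\|C_1^2g\|\qquad(g\in Z).
\end{equation}

Let $P_1$ and $\varphi_1$ be the distribution and the characteristic function of $X_1$. Taking $g(t)=\cos\tau t$ with $\tau\ne0$ gives $|\varphi_1(\tau)|\le M|\varphi_1(\tau)|^2$. Since $\varphi_1$ is continuous and $\varphi_1(0)=1$, it follows that $|\varphi_1|\ge1/M$ everywhere.

Now let $C_1$ act on the space $C_0(\R)$ of continuous functions vanishing at infinity, where $\|\cdot\|$ is equivalent to the supremum norm. A finite signed measure $\nu$ that annihilates its range satisfies $\nu*P_1=0$, so $\nu=0$ because $\varphi_1$ has no zero. The range is therefore dense, and \eqref{eq_below} extends to $\|h\|\le M\|C_1h\|$ for all $h\in C_0(\R)$. Hence $C_1$ is invertible on $C_0(\R)$. By the Riesz representation theorem, $h\mapsto(C_1^{-1}h)(0)$ is integration against a finite signed measure $\nu$. Then $\int C_1g\,d\nu=g(0)$ for all $g\in C_0(\R)$, which says $\nu*P_1=\delta_0$. The same argument applies to every feature.

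\item For a nonzero form $r$ in the span of $x_1,x_2$, put
\[(C_rg)(t):=\E[g(t+r(X))],\qquad\varphi_r(\tau):=\E[e^{i\tau r(X)}].\]
We give $\cF_1$ the supremum norm. By (P6), $W(x_3+r,x_3)=C_r$. If $r'$ and $r-r'$ are nonzero and orthogonal in this plane, \eqref{eq_comp} gives $C_r=C_{r'}W(x_3+r,x_3+r')$, and so
\begin{equation}\label{eq_ran}
\ran C_r\subseteq\ran C_{r'}.
\end{equation}

We iterate this step along a spiral, as in elementary proofs of Gleason's theorem \cite{CKM}. One step turns $r$ by any angle $\theta$ with $0<|\theta|<\pi/2$ and multiplies its length by $\cos\theta$. Any given turn $\theta$ can be made in $n$ equal steps at the cost of a factor $\cos^n(\theta/n)$, which tends to $1$. Two opposite steps shorten $r$ by any factor in $(0,1)$ without turning it. Hence \eqref{eq_ran} holds whenever $0<|r'|<|r|$.

Fix such $r,r'$. We convert \eqref{eq_ran} into an inequality, as in Douglas's lemma \cite{Do}. Send $g$ to the class in $\cF_1/\ker C_{r'}$ of a solution $g'$ of $C_{r'}g'=C_rg$. This linear map has a closed graph, so it is bounded. Thus there is $M$ such that for every $\tau\ne0$ and $g(t)=\cos\tau t$ some solution has $\sup|g'|\le M$. Let
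\[\Lambda_L(h):=\frac1{2L}\int_{-L}^Lh(t)e^{-i\tau t}\,dt.\]
For bounded $h$ we have $\Lambda_L(C_rh)=\varphi_r(\tau)\Lambda_L(h)+o(1)$ as $L\to\infty$, and likewise for $r'$. Since $\Lambda_L(g)\to1/2$ and $|\Lambda_L(g')|\le M$,
\[|\varphi_r(\tau)|\le2M|\varphi_{r'}(\tau)|\qquad(\tau\in\R).\]

Apply this to $(r,r')=(x_1,\ 0.7x_1+0.7x_2)$ and to $(0.7x_j,\ 0.6x_1)$ for $j=1,2$. Writing $\varphi_j:=\varphi_{x_j}$ and using independence, we obtain constants $M_1,M_2\ge1$ with
\[|\varphi_1(\tau)|\le M_1|\varphi_1(0.7\tau)\,\varphi_2(0.7\tau)|\le M_2|\varphi_1(0.6\tau)|^2.\]
Suppose $\inf|\varphi_1|=0$. Then $M_2|\varphi_1|\le e^{-1}$ on some interval $[a,b]$ with $0<a<b$. By induction, $M_2|\varphi_1|\le\exp(-2^n)$ on $(5/3)^n[a,b]$. Therefore, for some $c>0$ and all $n$,
\[\int_\R\frac{-\log|\varphi_1(\tau)|}{1+\tau^2}\,d\tau\ge c\,(6/5)^n.\]
However, this integral is finite for the boundary values of any nonzero bounded analytic function in the upper half-plane \cite{Ko}. By compact support, $e^{iA\tau}\varphi_1(\tau)$ is such a function for large real $A$. This is a contradiction. The same argument applies to every feature.

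\item Given functionals $\mu_n$ with $\mu_n(1)=1$ and a form $p$, define an operator on polynomials in one variable by
\[T_p\,t^N:=\sum_{n=0}^N\binom Nn\mu_n(p^{N-n})\,t^n.\]
We construct the $\mu_n$ so that
\begin{equation}\label{eq_cob}
T_qW(p,q)=T_p\qquad\text{for all linearly independent }p,q.
\end{equation}
This holds on constants. Let $N\ge1$. Suppose that $\mu_n$ has been chosen on homogeneous polynomials of degree $k$ whenever $n+k<N$, and that \eqref{eq_cob} holds in degrees below $N$.

\emph{The error in degree $N$.} For $n<N$, provisionally let $\mu_n$ vanish in degree $N-n$. Let $\tilde T_p$ and $\tilde T$ be the resulting operators on polynomials of degree at most $N$, the latter defined by \eqref{eq_T}. The operator $\tilde T_qW(p,q)\tilde T_p^{-1}$ is the identity in degrees below $N$. By Lemma \ref{lem_monic}, it sends $t^N$ to $t^N+\sum_{n<N}c_n(p,q)t^n$ for certain numbers $c_n(p,q)$. By \eqref{eq_comp},
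\begin{equation}\label{eq_cocycle}
c_n(p,s)=c_n(p,q)+c_n(q,s)
\end{equation}
for linearly independent $p,q,s$. For $y$ and $J$ as in Lemma \ref{lem_W} we also have
\begin{equation}\label{eq_c}
\tilde T\cS_J^y(p^N)=q^N+\sum_{n<N}c_n(p,q)\,q^n.
\end{equation}

\emph{The error is a difference.} Fix $n<N$ and put $k:=N-n$. For any nonzero $p,q$, consider $c_n(p,s)-c_n(q,s)$, where $s$ is proportional to neither. By \eqref{eq_cocycle}, this number is unchanged when $s$ is replaced by a form outside the planes spanned by $p,s$ and by $q,s$. Any two choices of $s$ have a common replacement, so the number does not depend on $s$. It extends $c_n$ to all pairs of nonzero forms. Using a common $s$ shows that the extension satisfies \eqref{eq_cocycle} for all triples. Hence
\[c_n(p,q)=\psi_n(p)-\psi_n(q)\]
for some function $\psi_n$ on $U\setminus\{0\}$.

\emph{The function $\psi_n$ is a polynomial.} By \eqref{eq_c}, $c_n(\lambda p,\lambda q)=\lambda^kc_n(p,q)$ for $\lambda\ne0$. So $\kappa(\lambda):=\psi_n(\lambda p)-\lambda^k\psi_n(p)$ does not depend on $p$. Since $k\ge1$, we can add a constant to $\psi_n$ to make $\kappa(2)=0$. Computing $\psi_n(2\lambda p)$ in two ways gives $2^k\kappa(\lambda)=\kappa(\lambda)$. Thus $\kappa=0$, and $\psi_n$ is homogeneous of degree $k$.

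Next apply \eqref{eq_c} with $J=\{1\}$, $q=y_1$ and $p=q+r$, where $r$ varies in the span of $y_{\setminus1}$. The left-hand side is a polynomial in $r$ and equals $q^N$ at $r=0$. Hence $\psi_n$ is a polynomial on every affine hyperplane of $U$ that misses the origin. Let $\xi_1,\dots,\xi_d$ be coordinates on $U$. By homogeneity, $\psi_n=\pi_i/\xi_i^m$ on $\{\xi_i\ne0\}$ for some polynomials $\pi_i$ and an integer $m\ge0$. The identities $\xi_j^m\pi_i=\xi_i^m\pi_j$ show that $\xi_i^m$ divides $\pi_i$ and that the quotients agree. So $\psi_n$ is a homogeneous polynomial of degree $k$.

\emph{Completion.} By polarization, there is a unique way to define $\mu_n$ in degree $k$ so that $\binom Nn\mu_n(p^k)=\psi_n(p)$. With this choice,
\[T_qW(p,q)t^N=t^N+\sum_{n<N}\bigl(c_n(p,q)+\psi_n(q)\bigr)t^n=T_pt^N,\]
which completes the induction.

Define $T$ by \eqref{eq_T}, and let $\emptyset\ne J\ne D$. By \eqref{eq_cob}, $T\cS_J^y(p^N)=R_J^yT(p^N)$ whenever the components of $p$ in the spans of $y_J$ and $y_{\setminus J}$ are both nonzero. Both sides are polynomials in $p$, so this holds for all $p$. Hence $T\cS_J^y=R_J^yT$. Taking $J=\{1\}$ and $p=y_2$ gives $\E(p^N)=\mu_0(p^N)$, so $\mu_0=\E$. This proves (D) for $J=\emptyset$ as well. The case $J=D$ is (P3).

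\item Put $T:=T_\mu$ and $T':=T_{\mu'}$. By \eqref{eq_T} it suffices to show $T=T'$ on $V_K^y$. Suppose that this holds in degrees below $N$. For $p=\sum_{j\in K}a_jy_j$, write
\[(T-T')(p^N)=\sum_{n<N}\delta_n(p)\,p^n,\]
where $\delta_n$ is a homogeneous polynomial of positive degree $N-n$. On $V_K^y$ we have $(T-T')\cS_1=R_1(T-T')$, and $\cS_1(p^N)$ is $(a_1y_1)^N$ plus terms of lower degree. Comparing coefficients gives $\delta_n(p)=\delta_n(a_1y_1)$ for $a_1\ne0$, and hence for all $a_1$. In the same way $\delta_n(p)=\delta_n(a_2y_2)$. So $\delta_n$ is constant, and therefore zero.

\item First let $B=\{i\}$, $G:=\setminus i$ and $m:=|\Omega_G|\ge5$. Fix $j\in G$ and put $k:=m/|\Omega_j|$. Then $2\le k\le m/2$, so $m-k\ge3$. Fix $v\in V_i^y$, and define $\mathcal L(u):=\cS_G^y(uv)$ for functions $u$ on $\Omega_G$.

Let $A\subset\Omega_G$ have $k$ elements. Take a partition of $\Omega_G$ into blocks of size $k$, one of which is $A$. Some recoding $z$ within $G$ has these blocks as the level sets of $z_j$. Then $\mathcal L(1_A)=\cS_G^z(1_Av)=\cS_j^z(1_Av)$ is constant on the blocks. Any two points outside $A$ can be put in a common block. Hence $\mathcal L(1_A)\equiv\lambda_A1_A$ for some number $\lambda_A$.

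Let $A_1=A_0\cup\{a,c\}$ and $A_2=A_0\cup\{b,c\}$ be two sets of size $k$ that differ in one point. Choose distinct $e,o\notin A_1\cup A_2$, and put $A_3:=A_0\cup\{a,e\}$ and $A_4:=A_0\cup\{b,e\}$. Since $1_{A_1}-1_{A_2}-1_{A_3}+1_{A_4}=0$, the function
\[\lambda_{A_1}1_{A_1}-\lambda_{A_2}1_{A_2}-\lambda_{A_3}1_{A_3}+\lambda_{A_4}1_{A_4}\]
is constant. Its values at $o$ and $c$ show that $\lambda_{A_1}=\lambda_{A_2}$. So all $\lambda_A$ have a common value $\omega_i^y(v)$. The indicators $1_A$ span the functions on $\Omega_G$, which proves the formula for $B=\{i\}$.

For general $B$, fix $i\in B$ and let $z$ be a recoding of $y$ within $B$. For $u\in V^y_{\setminus B}$ and $v\in V_i^z$,
\[\cS^y_{\setminus B}(uv)=\cS^z_{\setminus B}(uv)=\cS^z_{\setminus i}(uv)\equiv\omega_i^z(v)\,u.\]
By Remark \ref{rem_span}, a number $\omega_B^y(v)$ with the required property exists for every $v\in V_B^y$. It is unique because $u$ can be nonconstant, and so it is linear in $v$.

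\item By (P3), each $\omega_B^y$ is a signed measure of total mass one. By (P7), it is unchanged by recodings within $B$ or within $\setminus B$. Since $\cS_{\setminus B}$ is the composition of the $\cS_{\setminus i}$ for $i\in B$, we have
\[\omega_B^y=\bigotimes_{i\in B}\omega_i^y.\]

Take $B=\{i,j\}$, a proper subset because $d\ge3$. The table of weights of $\omega_B^y$ has rank one after every rearrangement of its cells. So the weights of any four cells, in any order, satisfy $w_1w_2=w_3w_4$. If only one weight is nonzero, $\omega_B^y$ is a point mass. Otherwise all weights are nonzero. Then $w_1w_2=w_3w_4$ and $w_1w_3=w_2w_4$ give $w_1^2=w_4^2$, and the product of any four weights is positive. With five or more cells, all signs therefore agree. With four cells, the only other sign pattern has total mass zero. Hence $\omega_B^y$ is uniform.

This applies to every pair, so $Q^y:=\bigotimes_{i\in D}\omega_i^y$, regarded as a measure on $\Omega$, is uniform or a point mass. For $\emptyset\ne G\subsetneq D$, the formula $Q^y=\omega_G^y\otimes\omega_{\setminus G}^y$ shows that a recoding within $G$ does not change $Q^y$. All encodings are connected by such recodings, so there is a single $Q$. Thus $\cS_J^y(f)\equiv\PD_J^{y,Q}(f)$, and (P1) gives \eqref{eq_Q}. \qed
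\end{enumerate}

\section{Conclusion}\label{sec_concl}
We asked that the effect of a group of features not depend on how the group is encoded. For bounded functions of three or more numerical features, no ID method achieves this, even for orthogonal recodings. For linear recodings and independent features, the exceptions are exactly the distributions with invertible marginals. We also characterized three alternatives. Restricting to polynomials and linear recodings leads to the Appell decomposition. For categorical features, giving up (P4) and (P5) leads to partial dependence. Both of these characterizations use (P8). For four or more categorical features, giving up (P6) leads to the RP-based decomposition or the unweighted ANOVA.

Some questions remain. Theorem \ref{thm_bounded}(b) gives a necessary condition only. We have not classified the consistent schemes on a bounded class, nor those for three categorical features of which at least two are binary. It would also be useful to know the smallest inconsistency that an ID of given operator norm can attain.

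\end{document}
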